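# Lyapunov LMIs are exact for the design of deterministic and stochastic accelerated gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moucer, Taylor and Bach reduced the verification of a quadratic Lyapunov function for a second-order gradient flow to a linear matrix inequality (LMI). Infeasibility of this LMI rules out a family of proofs. We show that, once friction and step size are left free, it rules out the guarantee itself. This holds for every strong convexity parameter, horizon and weighted initial condition, both without noise and under a time-varying variance bound. Adaptive friction, restarts, averaging and higher-order memory do not enlarge the set of valid guarantees. We describe this set exactly, together with the flows that attain its boundary.

## 1. Introduction

We consider the minimization of a differentiable $\mu$-strongly convex function $f:\mathbf R^d\to\mathbf R$, with $\mu\ge0$, minimizer $x_\star$ and minimal value $f_\star$. Momentum methods with noisy gradients are modeled by the stochastic differential equation (SDE)

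$$dX_t=V_t\,dt,\qquad dV_t=-\beta_tV_t\,dt-h_t\,dG_t,\qquad dG_t=\nabla f(X_t)\,dt+S_t\,dB_t,\tag{1.1}$$

with $X_0=x_0$ and $V_0=G_0=0$. Here $B$ is a Brownian motion, $\beta_t$ is the friction, and $\mathrm{Tr}(S_tS_t^\top)\le\sigma_t^2$. The step size satisfies $h_t\le1$, which fixes the unit of time. For $h\equiv1$ and $S\equiv0$, the model contains Polyak's damped oscillator and the continuous-time limit of Nesterov's method [18].

Given a horizon $T$, we ask which guarantees

$$\mathbf E[f(X_T)-f_\star]\le\alpha\,(f(x_0)-f_\star)+\frac\rho2\|x_0-x_\star\|^2+\varepsilon\tag{1.2}$$

can be obtained by choosing $\beta$ and $h$. The first two terms measure the dependence on the initial point, and $\varepsilon$ is the cost of the noise.

### 1.1. Lyapunov functions

Moucer, Taylor and Bach [13] study functions of the form

$$\mathcal V_t=a_t(f(X_t)-f_\star)+p^{11}_t\|X_t-x_\star\|^2+2p^{12}_t\langle X_t-x_\star,V_t\rangle+p^{22}_t\|V_t\|^2 .$$

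Write $P_t=(p^{ij}_t)$. For $h\equiv1$, $S\equiv0$ and $P_t\succcurlyeq0$, their Theorem 2.11 states that $\mathcal V_t$ is nonincreasing for all $f$ if and only if there are $\lambda^1_t,\lambda^2_t\ge0$ with $\dot a=\lambda^1-\lambda^2$ and

$$\begin{pmatrix}\dot p^{11}-\frac\mu2(\lambda^1+\lambda^2)&\dot p^{12}+p^{11}-\beta p^{12}&\frac12\lambda^1-hp^{12}\\ *&\dot p^{22}+2p^{12}-2\beta p^{22}&\frac12a-hp^{22}\\ *&*&0\end{pmatrix}\preccurlyeq0.\tag{1.3}$$

We use this LMI for general $h$. A *certificate* for (1.2) is a pair $(a,P)$, continuous on $[0,T]$ and locally Lipschitz on $(0,T]$, such that:

- the LMI (1.3) is feasible for almost every $t$;
- $a_t\ge0$ and $P_t+\mathrm{diag}(\mu a_t/2,0)\succcurlyeq0$;
- $a_0\le\alpha$, $\;2p^{11}_0\le\rho$, $\;a_T\ge1$, $\;P_T\succcurlyeq0$ and $\int_0^T\sigma_t^2h_t^2p^{22}_t\,dt\le\varepsilon$.

The second condition is the relaxation of $P_t\succcurlyeq0$ used for constant friction in [13, Corollary 2.6] and [3].

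### 1.2. Prior works

The approach of [13] builds on performance estimation [6] and is related to the LMIs of [7]. Continuous-time performance estimation was developed further in [10, 19].

For constant friction and $\mu>0$, the exponent obtained in [13] is $\frac43\sqrt\mu$. Tuning the friction gives $\sqrt{2\mu}$ [2, 3], and no constant friction does better [2, 16]. The continuous-time lower bounds of [14] rely on linearization at the minimizer.

In discrete time and without noise, Drori and Taylor [5] found the exact oracle complexity for the distance to the minimizer. Drori [4] did so for function values under weighted initial conditions. Kim, Ryu and Das Gupta [9] gave an analytic form and a continuous-time interpretation of the method ITEM-f, whose criterion is (1.2) with $\rho=\varepsilon=0$. We claim no novelty for the upper bound in that case, and [4] is the discrete-time counterpart of our noise-free statements. Oracle lower bounds do not apply directly to (1.1), which evaluates a continuum of gradients.

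With noise, the optimal order for convex functions is due to Lan [12], and accelerated SDEs are analyzed in [11, 13]. For SDEs, the conditions of [13] are only sufficient. Grimmer and Shen [8] obtained exact worst cases for stochastic gradient descent without momentum.

Our hard instances borrow three ideas: maxima of affine functions [15], smooth strongly convex zero-chains [5], and noise that conceals the next coordinate of a chain [1].

### 1.3. Contributions and organization

In Section 2, we prove that some flow (1.1) satisfies (1.2) if and only if some flow admits a certificate, and we determine the triples $(\alpha,\rho,\varepsilon)$ for which this happens. Every other triple fails on a single instance, even for dynamics tuned with full knowledge of that instance.

Section 3 derives explicit consequences for strongly convex functions, constant noise and diminishing noise. The lower bounds are proved in the appendices.

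### 1.4. Assumptions

We denote by $\mathcal F_{\mu,\infty}$ the differentiable functions $f$, in any finite dimension, that have a minimizer and for which $f-\frac\mu2\|\cdot\|^2$ is convex. We fix $T>0$, $\alpha\in[0,1)$ and $\rho,\varepsilon\ge0$, with $\rho+\mu\alpha>0$.

The profile $t\mapsto\sigma_t$ is either identically zero, or positive and Lipschitz on $[0,T]$. A *noise* is a progressively measurable matrix $S_t$ with $\mathrm{Tr}(S_tS_t^\top)\le\sigma_t^2$. This includes the model $S_t=(\gamma\Sigma(X_t))^{1/2}$, $\Sigma(x)\preccurlyeq\Sigma$, of [13], with $\sigma^2=\gamma\,\mathrm{Tr}\,\Sigma$.

A *schedule* consists of a Lipschitz function $h:[0,T]\to(0,1]$ and a measurable function $\beta$ that is bounded below and locally bounded on $(0,T]$. A trajectory is a continuous adapted process $(X,V)$ with the stated initial values that solves (1.1) on $(0,T]$. Equivalently,

$$\dot X_t=-\int_0^tH(t,s)\,dG_s,\tag{1.4}$$

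where $H(t,s)=h_s\exp(-\int_s^t\beta)$.

Integration by parts shows that $X-x_0$ is a nonanticipative linear function of $G$, bounded for the uniform norm. An SDE whose coefficients are nonanticipative, Lipschitz for this norm and bounded along constant paths has a unique strong solution [17, Theorem IX.2.1]. This gives existence for all instances constructed below.

## 2. An exact approach to the design of accelerated flows

### 2.1. A family of Lyapunov functions

We first check that certificates prove guarantees, following [13].

**Lemma 2.1.** *If a schedule admits a certificate, then (1.2) holds for all $f\in\mathcal F_{\mu,\infty}$, all $x_0$, all noises and all trajectories.*

*Proof.* Let $e=X_t-x_\star$ and $g=\nabla f(X_t)$. Since $X$ is $C^1$, the ordinary chain rule applies to $f(X_t)$. Apply Itô's formula to the other terms of $\mathcal V_t$, and add to the drift the nonnegative quantity

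$$\lambda^1\big(\langle g,e\rangle-\tfrac\mu2\|e\|^2-f(X_t)+f_\star\big)+\lambda^2\big(f(X_t)-f_\star-\tfrac\mu2\|e\|^2\big).$$

The result is the quadratic form (1.3) evaluated at $(e,V_t,g)$, plus $h_t^2p_t^{22}\mathrm{Tr}(S_tS_t^\top)$. Integrating from $t_0$ and letting $t_0\to0$ gives

$$0\le\mathcal V_t\le\mathcal V_0+\varepsilon+M_t,\qquad M_t=-2\int_0^th\,\langle p^{12}e+p^{22}V,S\,dB\rangle .$$

The local martingale $M$ is therefore bounded below, so $\mathbf EM_T\le0$. The boundary conditions give (1.2). ∎

The optimal flows are described by one polynomial and one integral:

$$Q(a)=\rho+\mu(a-\alpha)+\mu a(1-a),\qquad T_\star=\int_\alpha^1\frac{da}{\sqrt{aQ(a)}}.\tag{2.1}$$

We have $Q>0$ on $[\alpha,1]$, so $T_\star$ is finite. Call a Lipschitz step size $h:[0,T]\to(0,1]$ *admissible* if $\int_0^T\sqrt{h_t}\,dt=T_\star$. Such step sizes exist exactly when $T\ge T_\star$. For admissible $h$, define $a_t$, $\beta_t$ and $J(h)$ by

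$$\int_\alpha^{a_t}\frac{da}{\sqrt{aQ(a)}}=\int_0^t\sqrt{h_s}\,ds,\qquad\beta_t=\frac{3\dot a_t}{2a_t}-\frac{\dot h_t}{2h_t},\qquad J(h)=\frac12\int_0^T\sigma_t^2a_th_t\,dt.\tag{2.2}$$

**Proposition 2.2.** *If $h$ is admissible and $\varepsilon\ge J(h)$, the schedule (2.2) admits a certificate.*

*Proof.* We have $\dot a^2=haQ(a)$, $a_0=\alpha$ and $a_T=1$. Take $\lambda^1=\dot a$, $\lambda^2=0$ and

$$p^{11}=\frac{\rho+\mu(a-\alpha)}2,\qquad p^{12}=\frac{\dot a}{2h}=\frac12\sqrt{\frac{aQ}h},\qquad p^{22}=\frac a{2h}.$$

The diagonal and the last column of (1.3) vanish by substitution. Logarithmic differentiation of $p^{12}$, together with $p^{12}\dot a=aQ/2$ and $Q'=2\mu(1-a)$, gives

$$\dot p^{12}-\beta p^{12}=p^{12}\dot a\Big(\frac{Q'}{2Q}-\frac1a\Big)=\frac{\mu a(1-a)-Q}2=-p^{11}.$$

Hence the whole matrix vanishes. With $v=(\sqrt Q,\sqrt{a/h})^\top$, we have $2P=vv^\top-\mathrm{diag}(\mu a(1-a),0)$, which gives both positivity conditions. Finally, $2p_0^{11}=\rho$ and $\int\sigma^2h^2p^{22}=J(h)$. ∎

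### 2.2. The LMI misses no achievable guarantee

Let $\varepsilon_\star$ be the infimum of $J$ over admissible step sizes.

**Theorem 2.3.** *The following assertions are equivalent:*

1. *$T\ge T_\star$ and $\varepsilon\ge\varepsilon_\star$.*
2. *Some schedule admits a certificate for (1.2).*
3. *Some schedule satisfies (1.2) for all $f\in\mathcal F_{\mu,\infty}$, all $x_0$ and all noises.*
4. *Some schedule satisfies (1.2) for all $f\in\mathcal F_{\mu,\infty}$ with Lipschitz gradient, all $x_0$ and all noises of the form $S_t=S(t,X_t)$ with $S$ Lipschitz.*

*When $T\ge T_\star$, the infimum $\varepsilon_\star$ is attained.*

*Proof.* Attainment is proved in Appendix B.1, where an optimal step size is obtained from a planar ODE with one shooting parameter. Proposition 2.2 and Lemma 2.1 then give $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow4$ is immediate. Appendix B.2 proves $4\Rightarrow1$. ∎

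### 2.3. Adaptivity, restarts and averaging do not help

The obstruction applies to a much larger class of dynamics, which we write in the kernel form used in [10]. Let $\Lambda\ge0$. An adapted, absolutely continuous process with $X_0=x_0$ is *$\Lambda$-inertial* if, almost surely and for almost every $t$, it satisfies (1.4) for some function $H(t,\cdot)$ such that

$$H(t,t)\le1,\qquad H(t,\cdot)\ge-\Lambda,\qquad s\mapsto H(t,s)+\Lambda s\ \text{ is nondecreasing on }[0,t].\tag{2.3}$$

The integral is a pathwise Stieltjes integral. The kernel may depend on $f$, on $x_\star$ and on the trajectory.

Every schedule is covered for some $\Lambda$. So is every $C^1$ kernel with $H(t,t)\le1$, which allows linear memory of any order. When $h\equiv1$, the single value $\Lambda=0$ covers all nonnegative frictions and all rules for resetting the velocity to zero.

An *output* is a random point $\hat X\in x_0+\mathrm{span}\{G_t:t\le T\}$, such as $X_T$ or a weighted average of the trajectory. A *noise rule* assigns to each adapted continuous process $X$ a noise that depends only on the past of $X$ and $B$.

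**Theorem 2.4.** *Suppose that assertion 1 of Theorem 2.3 fails. For every $\Lambda\ge0$, there are a function $f\in\mathcal F_{\mu,\infty}$ with Lipschitz gradient, a minimizer $x_\star$, a point $x_0$ and a noise rule such that every output of every $\Lambda$-inertial process satisfies*

$$\mathbf E[f(\hat X)-f_\star]>\alpha\,(f(x_0)-f_\star)+\frac\rho2\|x_0-x_\star\|^2+\varepsilon .$$

*Proof.* The instance is built in Appendix A, and its parameters are chosen in Appendix B.1. ∎

## 3. Optimal flows and their guarantees

### 3.1. Minimizing strongly convex functions

Without noise, $T_\star$ is the exact time needed to reach (1.2). It is attained by $h\equiv1$ and $\beta_t=\frac32\sqrt{Q(a_t)/a_t}$.

**Corollary 3.1.** *Let $\mu>0$, $\sigma\equiv0$ and $K=8(3-2\sqrt2)$. As $T\to\infty$, the best achievable guarantees in terms of the initial distance and of the initial gap are, respectively,*

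$$f(X_T)-f_\star\le(4K+o(1))\,\mu\,e^{-\sqrt{2\mu}\,T}\|x_0-x_\star\|^2,$$

$$f(X_T)-f_\star\le(K^2+o(1))\,e^{-\sqrt{2\mu}\,T}(f(x_0)-f_\star).$$

*No friction, restart or averaging rule improves the exponent or the constants.*

*Proof.* The best coefficient solves $T_\star=T$. We use

$$\int_0^1\big((1-a/2)^{-1/2}-1\big)\frac{da}a=\log K.$$

For $\alpha=0$, subtract from $T_\star$ the integral $\int_0^1(\rho a+2\mu a^2)^{-1/2}da=\sqrt{2/\mu}\,\mathrm{arsinh}\sqrt{2\mu/\rho}$. The difference of the integrands increases as $\rho\downarrow0$, so

$$\sqrt{2\mu}\,T_\star=\log(8\mu/\rho)+\log K+o(1).$$

For $\rho=0$, the symmetry $a\mapsto\alpha/a$ gives

$$\sqrt{2\mu}\,T_\star=2\int_{\sqrt\alpha}^1\Big(1-\frac{a+\alpha/a}2\Big)^{-1/2}\frac{da}a=\log(1/\alpha)+2\log K+o(1).$$

The last step uses dominated convergence and $\alpha/a\le a$ on this interval. The final claim is Theorem 2.4. ∎

### 3.2. Diminishing step sizes can preserve acceleration

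Under constant noise, the optimal step size stays at its maximum until $a_t$ reaches a threshold, and then decays as $1/a_t$.

**Corollary 3.2.** *Let $\sigma>0$ be constant and $T\ge T_\star$. Let $c\in(0,1]$ be the unique solution of the first equation below. Then*

$$T=\int_\alpha^1\frac{da}{\sqrt{\min(a,c)\,Q(a)}},\qquad\varepsilon_\star=\frac{\sigma^2}2\int_\alpha^1\sqrt{\frac{\min(a,c)}{Q(a)}}\,da .$$

*An optimal schedule is $h_t=\min(1,c/a_t)$, with $\beta_t=\frac32\dot a_t/a_t$ while $a_t<c$ and $\beta_t=2\dot a_t/a_t$ afterwards.*

*Proof.* In Appendix B.1, put $c=\kappa^2/\sigma^4\le1$. The solution of (B.1) satisfies $\chi=\kappa$ for $a\ge c$, and $\chi\ge\kappa$ elsewhere. Thus (B.2) reads $ah=\min(a,c)$. The formulas follow from $dt=da/\sqrt{haQ}$. The first integral is strictly decreasing in $c$, which gives uniqueness. ∎

For $\mu=\alpha=0$, the optimal guarantees at horizon $T$ form the family

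$$\mathbf E[f(X_T)-f_\star]\le\frac{(1+c)^2}{2c}\,\frac{\|x_0-x_\star\|^2}{T^2}+\frac{c(3-c)}{6(1+c)}\,\sigma^2T,\qquad0<c\le1 .$$

If $\|x_0-x_\star\|\le R$, the choice $c=\min(1,R\sigma^{-1}T^{-3/2})$ bounds the right-hand side by $2R^2/T^2+\sigma R/\sqrt T$, the order found by Lan [12]. In comparison, the horizon-free schedule of [13, Section 4.2] gives terms of order $R^2/\sqrt T$ and $\sigma^2\log T/\sqrt T$.

### 3.3. Diminishing the noise

When gradients are averaged over mini-batches, $\sigma_t^{-2}$ is proportional to the batch size, and its integral counts samples.

**Corollary 3.3.** *Let $\sigma$ be positive.*

1. *For $T\ge T_\star$,*
$$2\varepsilon_\star\int_0^T\frac{dt}{\sigma_t^2}\ge\Big(\int_\alpha^1\frac{da}{\sqrt{Q(a)}}\Big)^2 .$$
*If $\alpha>0$, equality holds for $T=T_\star$, $h\equiv1$ and $\sigma_t^{-2}\propto\sqrt{a_t}$. These batch sizes therefore minimize the time and the number of samples simultaneously.*
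2. *Let $\mu=\alpha=0$, and let $\sigma$ be nonincreasing on $[0,\infty)$. Guarantees with $\rho,\varepsilon=O(T^{-2})$ are achievable as $T\to\infty$ if and only if $\sigma_t=O(t^{-3/2})$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality and its equality case, since $\int_0^T\sqrt{ah}\,dt=\int_\alpha^1Q^{-1/2}da$.

In the second setting, it gives $\sigma_T^2\le2\rho\varepsilon T$, which proves necessity. Conversely, take $\rho=16/T^2$, so that $T_\star=T/2$. The step sizes $h_t=(1+e^{-m(t-T/2)})^{-2}$ are admissible. Letting $m\to\infty$ and using $a_t\le1$ gives $\varepsilon_\star\le T\sigma_{T/2}^2/4$. ∎

## 4. Conclusion and future work

For guarantees of the form (1.2), searching over quadratic Lyapunov functions and second-order flows loses nothing. Neither richer proofs nor the adaptive dynamics of Section 2.3 improve the result.

The equivalence concerns the best schedule, and does not assert that the LMI is tight for each fixed schedule. The lower bounds require unbounded dimensions and smoothness constants. They also use the freedom allowed by a trace bound, so we do not claim that $\varepsilon_\star$ is exact under a fixed matrix bound $\Sigma(x)\preccurlyeq\Sigma$. Horizon-free schedules and Hessian-driven damping remain to be treated.

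## Appendix A. Construction of hard instances

The instance is a chain of orthogonal blocks. Within each block, inertia delays one coordinate, and the noise holds back at least one of the others.

### A.1. Holding back a coordinate with Brownian noise

For $u\in\mathbf R^n$, let $\psi_j(u)=\max(0,u_j(1-u_j))$ and $\varsigma(u)=\psi(u)/\max(1,\|\psi(u)\|)$. The map $\varsigma$ is Lipschitz, and $\|\varsigma\|\le1$.

**Lemma A.1.** *Let $r,\delta\in(0,1)$. The following holds for all $n$ larger than a threshold depending only on $r$ and $\delta$. Let $\theta_t\in\mathbf R^n$ be progressively measurable, with $\theta_j\ge0$ and $\sum_j\theta_j\le1$, and let*

$$du_j=\frac{nr}\delta\,\theta_j\,dt-\sqrt{\frac{nr}\delta}\,\varsigma_j(u)\,dB_j,\qquad u(0)=0.\tag{A.1}$$

*With probability at least $1-\delta^2$, there is an index $j$ such that $0\le u_j<1$ on $[0,\delta]$ and $\int_0^\delta u_j\,dt\le\delta^2$.*

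*Proof.* Since $\varsigma_j(u)\le\min(|u_j|,|u_j-1|)$, both $y=u_j$ and $y=u_j-1$ satisfy an equation $dy=b_t\,dt+y\,b_t'\,dB_j$ with $b\ge0$ and $b'$ bounded. The ratio of $y$ to the stochastic exponential of $\int b'dB_j$ is then nondecreasing. Thus $u_j\ge0$, and $u_j\ge1$ after its first visit to $1$. So $v_j=\min(u_j,1)$ is $u_j$ stopped at that visit, and is a bounded submartingale.

Let $Z=\sum_jv_j(1-v_j)$. By Itô's formula, its drift is at most $\frac{nr}\delta(1-\|\varsigma\|^2)$, and its quadratic variation grows at rate at most $nr/\delta$. When $Z\ge\sqrt n$, we have $\|\psi\|\ge1$, so the drift is nonpositive.

Apply Itô's formula to $C^2$ functions $\varphi$ that vanish below $\sqrt n$, satisfy $0\le\varphi''\le2$, and increase to $(\cdot-\sqrt n)_+^2$. This gives $\mathbf E(Z_t-\sqrt n)_+^2\le n$. Hence $\mathbf EZ_t\le2\sqrt n$ for $t\le\delta$.

Now define

$$W=\sum_j(1-v_j(\delta)),\qquad A=\sum_j(1-v_j(\delta))\int_0^\delta v_j\,dt .$$

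The submartingale property gives $\mathbf EA\le\int_0^\delta\mathbf EZ_t\,dt\le2\delta\sqrt n$. Summing the stopped equations gives $W\ge n(1-r)-|M|$, where $\mathbf EM^2\le n$.

By the inequalities of Markov and Chebyshev, the event $A\le\delta^2n(1-r)/2<\delta^2W$ has probability tending to one as $n\to\infty$, uniformly in $\theta$. On this event, some $j$ has $v_j(\delta)<1$ and $\int_0^\delta v_j<\delta^2$. For that index, $u_j=v_j<1$ on $[0,\delta]$. ∎

### A.2. A chain that inertial processes cannot finish

Say that $(\alpha,\rho,\varepsilon)$ is *refuted* if it satisfies the conclusion of Theorem 2.4.

**Proposition A.2.** *Let $\alpha,\rho>0$. Let $a,\chi\in C^1([0,T])$ satisfy $a_0=\alpha$, $a_T=1$, $\dot a>0$ and $\chi>0$. Write $Q=Q(a_t)$ and $\omega=\chi\sqrt Q/\dot a$, and assume*

$$0\le\omega-\sigma^2\le-2\dot\chi/\sqrt Q\quad\text{on }[0,T].\tag{A.2}$$

*Then $(\alpha,\rho,\varepsilon)$ is refuted whenever*

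$$\varepsilon<D:=\int_0^T\frac{\frac12\dot a\chi+a\dot\chi}{\sqrt Q}\,dt .$$

*Proof.* Replace $\chi_t$ by $\chi_t+\eta e^{-bt}$, with $b>\max Q/(2\dot a)$ and $\eta>0$ small. This makes the second inequality of (A.2) strict, and preserves the first one and $\varepsilon<D$. We can then fix $r\in(0,1)$ such that

$$\omega-r\sigma^2<-2\dot\chi/\sqrt Q\quad\text{on }[0,T].\tag{A.3}$$

The function $\zeta=\chi/\sqrt Q=\omega\dot a/Q$ satisfies

$$\dot\zeta+\mu(1-a)\zeta\dot a/Q=\dot\chi/\sqrt Q.\tag{A.4}$$

Fix $\Lambda$. Let $N$ be large, $\delta=T/N$ and $t_k=k\delta$, and take $n$ from Lemma A.1. A subscript $k$ on $a,\dot a,Q,\omega,\zeta,\dot\chi$ denotes evaluation at $t_k$. Constants $C$ do not depend on $N$, $n$ or the process.

**Step 1: the affine pieces.** Let $\mathbf R^d=E_0\oplus\dots\oplus E_N$ be an orthogonal sum, where $E_k$ has orthonormal basis $e_{k,0},\dots,e_{k,n}$. Put $s_k=r\min_{[t_k,t_{k+1}]}\sigma^2$ for $k<N$, $s_N=0$, and $w_k=\omega_k-s_k\ge0$. For $1\le j\le n$, define

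$$g_{k,j}=\sqrt{\frac{w_k}\delta}\,e_{k,0}+\sqrt{\frac{ns_k}\delta}\,e_{k,j},\qquad\bar g_k=\frac1n\sum_jg_{k,j},\qquad z_k=\frac{\delta\dot a_k}{Q_k}\,\bar g_k .$$

Since $\langle g_{k,j},\bar g_k\rangle=\omega_k/\delta$, we have

$$\langle g_{k,j},z_k\rangle=\zeta_k,\qquad\|z_k\|^2=\delta\zeta_k\dot a_k/Q_k.\tag{A.5}$$

Set $x_0=0$, $x_\star=\sum_kz_k$ and $y_k=\sum_{i\le k}(1-a_i)z_i$. With $g_{N+1,j}=0$ and $y_{N+1}=y_N$, define

$$\ell_{k,j}(x)=\langle g_{k,j}+\mu y_k,\;x_\star-x\rangle,\qquad0\le k\le N+1,\quad1\le j\le n .$$

Their values at the origin are $F_k=\zeta_k+\mu\sum_{i\le k}(1-a_i)\|z_i\|^2$ for $k\le N$, and $F_{N+1}=F_N-\zeta_N$.

By (A.4) and (A.5), $F_k-F_{k+1}=-\delta\dot\chi_k/\sqrt{Q_k}+o(\delta)$, uniformly in $k<N$. By (A.3), there is therefore $c_0>0$ such that, for all large $N$,

$$F_k-F_{k+1}\ge\tfrac12w_k\delta+c_0\delta\qquad(k<N).\tag{A.6}$$

In particular, $F_0>\dots>F_{N+1}$. For $x\in E_0\oplus\dots\oplus E_k$ and $i>k$, we also have

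$$\ell_{k,j}(x)-\ell_{i,j'}(x)=F_k-F_i-\langle g_{k,j},x\rangle.\tag{A.7}$$

**Step 2: the weights at the minimizer.** Define $\Psi_0=1$ and

$$\Psi_{k+1}=\Psi_k-\frac{\mu\delta\dot a_k}{Q_k}\big(1-(1-a_k)\Psi_k\big),\qquad0\le k\le N .$$

By induction, this sequence is nonincreasing. It is the Euler scheme for $\dot\Psi=-\mu\dot a\,(1-(1-a)\Psi)/Q$ with $\Psi(0)=1$. Using $Q(a)=Q(1)-\mu(1-a)^2$, one checks that the solution is

$$\Psi(t)=\frac{\mu(1-a_t)+\rho\sqrt{Q(a_t)/Q(\alpha)}}{\rho+\mu(1-\alpha)} .$$

Hence $\Psi_{N+1}\to\Psi(T)>0$. Put $\Psi_{N+2}=0$ and $\bar\theta_{k,j}=(\Psi_k-\Psi_{k+1})/n$. For large $N$, the vector $\bar\theta$ belongs to the probability simplex $\Delta$. Moreover,

$$\sum_{k,j}\bar\theta_{k,j}(g_{k,j}+\mu y_k)=\mu x_\star,\tag{A.8}$$

because the component of the left side in $E_k$ is $(\Psi_k-\Psi_{k+1})\bar g_k+\mu(1-a_k)\Psi_kz_k=\mu z_k$.

**Step 3: the function.** Let

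$$f(x)=\frac\mu2\|x\|^2+\max_{\theta\in\Delta}\Big\{\sum_{k,j}\theta_{k,j}\ell_{k,j}(x)-\frac{\delta^2}2\|\theta-\bar\theta\|^2\Big\}.$$

The maximum is convex in $x$. Its maximizer $\theta(x)$ is the projection of $\bar\theta+\ell(x)/\delta^2$ onto $\Delta$, so the gradient

$$\nabla f(x)=\mu x-\sum_{k,j}\theta_{k,j}(x)(g_{k,j}+\mu y_k)$$

is Lipschitz. All pieces vanish at $x_\star$, so $\theta(x_\star)=\bar\theta$. By (A.8), $x_\star$ is a minimizer, with $f_\star=\frac\mu2\|x_\star\|^2$.

The bound $\|\theta-\bar\theta\|^2\le2$ and the optimality conditions on $\Delta$ give, respectively,

$$\max_{k,j}\ell_{k,j}(x)-\delta^2\le f(x)-\frac\mu2\|x\|^2\le\max_{k,j}\ell_{k,j}(x),\tag{A.9}$$

$$\ell_{k,j}(x)-\ell_{i,j'}(x)>2\delta^2\ \Longrightarrow\ \theta_{i,j'}(x)=0.\tag{A.10}$$

**Step 4: the noise rule.** Let $B$ be $n$-dimensional. On $[t_k,t_{k+1})$, let $u$ solve (A.1), started from zero at $t_k$, with $\theta_j=\theta_{k,j}(X_t)$. Set

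$$S_t\,dB_t=\sqrt{s_k/r}\,\sum_j\varsigma_j(u)\,e_{k,j}\,dB_j .$$

Then $\mathrm{Tr}(S_tS_t^\top)\le\sigma_t^2$. For a fixed schedule, the system for $G$ and these $N$ auxiliary processes has Lipschitz coefficients, and hence a strong solution.

Let $X$ be any $\Lambda$-inertial process for this instance. With probability at least $1-N\delta^2=1-T\delta$, the conclusion of Lemma A.1 holds in all $N$ intervals. Step 5 takes place on this event.

**Step 5: at most one block per interval.** We prove by induction that, for $0\le k\le N$:

> The weights $\theta_{i,j}(X_t)$ with $i\ge k$ vanish for $t<t_k$, and $X_t,G_t\in E_0\oplus\dots\oplus E_{k-1}$ for $t\le t_k$.

This is trivial for $k=0$. Assume it for some $k<N$. Let $\tau\in[t_k,t_{k+1}]$ be maximal such that all weights with $i>k$ vanish on $[0,\tau)$. By (2.3), the supremum norm and the total variation of $H(t,\cdot)$ are at most $C$, and $H(t,s)\le1+\Lambda(t-s)$.

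Let $\Pi$ be the projection onto the blocks $E_i$ with $i>k$. On $[0,\tau]$, we have $\Pi\,dG_t=\mu\Pi X_t\,dt$, so $\|\Pi\dot X_t\|\le C\int_0^t\|\Pi X_s\|\,ds$. Grönwall's lemma gives $\Pi X=\Pi G=0$ on $[0,\tau]$.

Let $j$ be the index given by Lemma A.1 in this interval, and let $\xi_t=\langle g_{k,j},X_t\rangle$. Both $\xi$ and $\langle g_{k,j},G\rangle$ vanish up to time $t_k$. On $[t_k,\tau]$,

$$-\langle g_{k,j},dG_t\rangle=\Big[\vartheta_t\Big(\frac{w_k}\delta+\mu(1-a_k)\zeta_k\Big)-\mu\xi_t\Big]dt+\frac{s_k}r\,du_j,$$

where $\vartheta_t=\sum_{j'}\theta_{k,j'}(X_t)\in[0,1]$. This identity holds pathwise for all indices, so it applies to the random index $j$.

Insert it in (1.4). Since $0\le u_j\le1$, integration by parts gives $|\int_{t_k}^tH\,du_j|\le C$. Therefore $|\dot\xi|\le C(1+\delta\sup|\xi|)$, and $\sup_{[t_k,\tau]}|\xi|\le C\delta$ for small $\delta$.

The monotonicity in (2.3) also gives the one-sided bound

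$$\int_{t_k}^tH(t,s)\,du_j(s)=H(t,t)u_j(t)-\int_{t_k}^tu_j(s)\,d_sH(t,s)\le u_j(t)+\Lambda\delta^2 .$$

It follows that $\dot\xi_t\le w_k(t-t_k)/\delta+Cu_j(t)+C\delta$. Integrating, and using $\int u_j\le\delta^2$, we obtain

$$\xi_\tau\le\tfrac12w_k\delta+C\delta^2 .$$

By (A.6) and (A.7), every piece with $i>k$ satisfies

$$\ell_{k,j}(X_\tau)-\ell_{i,j'}(X_\tau)\ge c_0\delta-C\delta^2>2\delta^2$$

for large $N$. If $\tau<t_{k+1}$, continuity and (A.10) contradict the maximality of $\tau$. Hence $\tau=t_{k+1}$, which completes the induction. In particular, every output is orthogonal to $E_N$.

**Step 6: the value of the instance.** For $x\perp E_N$, inequality (A.9) with the piece $\ell_{N,1}$ gives

$$f(x)-f_\star\ge\zeta_N+\frac\mu2\|x-y_N\|^2-\frac\mu2\|x_\star-y_N\|^2-\delta^2\ge\zeta_N-\frac\mu2\sum_ka_k^2\|z_k\|^2-\delta^2 .$$

Outside the event of Step 4, we use $f\ge f_\star$. By (A.9) again, $f(0)-f_\star\le\zeta_0-\frac\mu2\|x_\star\|^2+O(\delta)$. The sums converge to integrals by (A.5). Uniformly over processes and outputs, we obtain

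$$\begin{aligned}&\mathbf E[f(\hat X)-f_\star]-\alpha(f(0)-f_\star)-\frac\rho2\|x_\star\|^2\\&\qquad\ge\big[a\zeta\big]_{t=0}^{t=T}-\frac12\int_0^T(\mu a^2-\mu\alpha+\rho)\frac{\zeta\dot a}Q\,dt-o(1).\end{aligned}$$

Since $\mu a^2-\mu\alpha+\rho=Q-2\mu a(1-a)$, identity (A.4) shows that the right-hand side equals

$$\int_0^T\Big(\frac{\dot a\zeta}2+\frac{a\dot\chi}{\sqrt Q}\Big)dt-o(1)=D-o(1).$$

This exceeds $\varepsilon$ for large $N$. ∎

## Appendix B. Proofs of the main theorems

### B.1. Proof of Theorem 2.4 and of attainment

For $0<\eta\le(1-\alpha)/2$, the pair $(\alpha+\eta,\rho+\mu\eta)$ has positive entries and defines the same polynomial $Q$ as $(\alpha,\rho)$. If $(\alpha+\eta,\rho+\mu\eta,\varepsilon)$ is refuted, then so is $(\alpha,\rho,\varepsilon)$.

**Short horizons.** Suppose $T<T_\star$. This inequality persists for small $\eta$, so we may assume $\alpha,\rho>0$. Let $b=T_\star/T>1$, let $\dot a=b\sqrt{aQ(a)}$ with $a_0=\alpha$, and let $\chi=\kappa\,a^{-1/(2b^2)}$. Then $a_T=1$ and

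$$\omega=\frac{\chi}{b\sqrt a}=-\frac{2\dot\chi}{\sqrt Q},\qquad D=\frac{1-b^{-2}}2\int_0^T\frac{\dot a\chi}{\sqrt Q}\,dt .$$

For large $\kappa$, condition (A.2) holds and $D>\varepsilon$. Thus every $\varepsilon$ is refuted.

**Long horizons.** Suppose $T\ge T_\star$. If $\sigma\equiv0$, a constant admissible step size attains $\varepsilon_\star=0$, and there is nothing to refute.

Otherwise, extend $\sigma$ by $\sigma_t=\sigma_0$ for $t<0$. For $\kappa>0$, solve backwards in $a\in(\alpha,1]$ the system

$$\frac{dt}{da}=\frac1{\sqrt{Q(a)}}\max\Big(\frac1{\sqrt a},\frac{\sigma_t^2}\chi\Big),\qquad\frac{d\chi}{da}=-\frac1{2\sqrt a}\Big(\frac\chi{\sqrt a}-\sigma_t^2\Big)_+,\tag{B.1}$$

with $t(1)=T$ and $\chi(1)=\kappa$. The right-hand side is locally Lipschitz. Since $\chi$ is nonincreasing and $\sqrt a\,\chi$ is nondecreasing, we have $\kappa\le\chi\le\kappa/\sqrt a$. The solution therefore exists on $(\alpha,1]$ and depends continuously on $\kappa$. Put

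$$h=\min\Big(1,\frac{\chi^2}{a\sigma_t^4}\Big),\tag{B.2}$$

so that $dt/da=(haQ)^{-1/2}$. By dominated convergence, the functions

$$\mathcal T(\eta,\kappa)=\int_{\alpha+\eta}^1\frac{da}{\sqrt{haQ}},\qquad\mathcal J(\eta,\kappa)=\frac12\int_{\alpha+\eta}^1\sigma_{t(a)}^2\sqrt{\frac{ah}Q}\,da$$

are jointly continuous, including at $\eta=0$.

For $\kappa_1=\max\sigma^2$, we have $h\equiv1$ and $\mathcal T(\eta,\kappa_1)\le T_\star\le T$. The bound $\chi\le\kappa/\sqrt a$ shows that $\mathcal T\to\infty$ as $\kappa\to0$, uniformly in $\eta\le(1-\alpha)/2$. Hence there is $\kappa_0>0$ such that $\mathcal T(\eta,\cdot)=T$ has a root $\kappa_\eta\in[\kappa_0,\kappa_1]$ for each such $\eta$.

For $\eta>0$ and $\kappa=\kappa_\eta$, invert $t(a)$ to view $a$ and $\chi$ as $C^1$ functions on $[0,T]$. They satisfy

$$\omega=\max(\chi/\sqrt a,\sigma^2),\qquad(1-h)(\omega-\sigma^2)=0,\qquad-2\dot\chi/\sqrt Q=\omega-\sigma^2 .$$

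Proposition A.2 thus applies to $(\alpha+\eta,\rho+\mu\eta)$, with

$$D=\frac12\int_0^T\big(ah\omega-a(\omega-\sigma^2)\big)dt=\frac12\int_0^T\sigma^2ah\,dt=\mathcal J(\eta,\kappa_\eta).$$

Along a sequence $\eta\to0$, the roots converge to some $\kappa\in[\kappa_0,\kappa_1]$. Then $\mathcal T(0,\kappa)=T$, and $(\alpha,\rho,\varepsilon)$ is refuted for every $\varepsilon<\mathcal J(0,\kappa)$.

Let $h^\star$ be the step size (B.2) for this $\kappa$, viewed as a function of time. It is bounded away from zero and equals one wherever $a\le\kappa^2/\max\sigma^4$. It is Lipschitz, because $a$ is Lipschitz in time and $\chi$ is Lipschitz in $a$ away from $a=0$. Since $\sqrt{h^\star}\,dt=da/\sqrt{aQ}$, it is admissible, and $J(h^\star)=\mathcal J(0,\kappa)$.

Suppose that an admissible $h$ had $J(h)<J(h^\star)$. By Proposition 2.2 and Lemma 2.1, its schedule would satisfy (1.2) with the refuted value $\varepsilon=J(h)$. This is impossible, since the schedule has a trajectory on the refuting instance. Therefore $\varepsilon_\star=J(h^\star)$, and every $\varepsilon<\varepsilon_\star$ is refuted. ∎

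### B.2. Proof of the implication $4\Rightarrow1$ in Theorem 2.3

Suppose that assertion 1 fails, and fix a schedule. The construction above gives a function $f$ with Lipschitz gradient and a strong solution $X$ that violates (1.2). If $\sigma\equiv0$, we are done. Otherwise, its noise $S_t$ depends on the past of $B$. We record this past in additional coordinates of the position.

For $i\ge0$, let $q^i\in\mathbf R^n$ be the trajectory of the same schedule for the objective $\frac\mu2\|q\|^2$, started at zero and driven by $t^i\,dB_t$. Variation of constants gives

$$q^i_t=-\int_0^t\Gamma(t,s)\,s^i\,dB_s,$$

where $\Gamma(\cdot,s)$ solves $\ddot y+\beta\dot y+\mu hy=0$ with $y(s)=0$ and $\dot y(s)=h_s>0$. The kernel $\Gamma$ is bounded because $\beta$ is bounded below.

Fix $t>0$. We have $\Gamma(t,s)=0$ exactly when a nonzero solution vanishing at $t$ also vanishes at $s$. Such zeros are isolated in $(0,t]$. By density of polynomials, the functions $s\mapsto\Gamma(t,s)s^i$ therefore span a dense subspace of $L^2(0,t)$. Thus $(q^i_t)_{i\ge0}$ generates the same $\sigma$-field as $(B_s)_{s\le t}$, up to null sets.

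By martingale convergence and dominated convergence, $\mathbf E[S_t\mid q^0_t,\dots,q^m_t]\to S_t$ in $L^2(dt\otimes d\mathbf P)$. Lipschitz functions are dense in $L^2$ of any finite Borel measure on a Euclidean space. Hence there are Lipschitz maps $S^m$ with

$$S^m(t,q^0_t,\dots,q^m_t)\to S_t\quad\text{in }L^2(dt\otimes d\mathbf P).$$

Projecting their values onto the Frobenius ball of radius $(1-1/m)\sigma_t$ preserves both the Lipschitz property and the convergence.

Let $X^m$ be the trajectory for $f$ with this noise. The inequalities of Doob and Grönwall give $X^m_T\to X_T$ in $L^2$. Since $\nabla f$ is Lipschitz, $\mathbf Ef(X_T^m)\to\mathbf Ef(X_T)$. So $X^m$ violates (1.2) for some $m$.

For $\eta>0$, the process $(X^m,\eta q^0,\dots,\eta q^m)$ is a trajectory for the objective $f(x)+\frac\mu2\|q\|^2$, started at $(x_0,0)$, with minimizer $(x_\star,0)$. Its diffusion matrix is a Lipschitz function of time and position, and satisfies the trace bound when $\eta$ is small. The right-hand side of (1.2) is unchanged, and the left-hand side has not decreased. Assertion 4 therefore fails. ∎
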